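# BI-OBJECTIVE CONTROL OF SEMILINEAR ELLIPTIC PDES: EXAMPLES WITHOUT NASH QUASI-EQUILIBRIA FOR ALL SMALL CONTROL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with two-player tracking problems, with unconstrained controls, for the equation $-\Delta u+\phi(u)=f_11_{\omega_1}+f_21_{\omega_2}$ in a smooth bounded domain of $\mathbb R^N$, $N\ge2$. In the linear case, Nash equilibria are known to exist except for at most a sequence of values of the control cost. We show that the semilinear case is very different. Assume that $\phi$ is $C^1$ and nondecreasing and that $\phi'$ has different finite limits at $\pm\infty$. Given any two observation domains that have null boundaries and differ by a set of positive measure, we construct control regions and an open set of targets such that the optimality system has no solution for any sufficiently small control cost. For the same nonlinearities, the system is always solvable if the observation domains coincide. For the Poisson equation, a variant of the construction produces infinitely many exceptional costs.

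## 1. Introduction

We study the limits of the existence theory for bi-objective control problems governed by elliptic PDEs. The usual results ask that the controls be expensive, or that the equation be linear and both players observe the same region. Our purpose is to find out what can happen when these requirements are dropped.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary. Let $\mathcal O_1,\mathcal O_2,\omega_1,\omega_2$ be nonempty open subsets, with $\omega_1\cap\omega_2=\emptyset$. The state solves

$$-\Delta u+\phi(u)=f_11_{\omega_1}+f_21_{\omega_2}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

and player $i$ chooses $f_i\in L^2(\omega_i)$ in order to minimize

$$J_i(f_1,f_2)=\frac a2\int_{\mathcal O_i}|u-u_{id}|^2+\frac\mu2\int_{\omega_i}|f_i|^2. \tag{1.2}$$

Here $a,\mu>0$ and $u_{id}\in L^2(\mathcal O_i)$. We always assume that

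$$\phi\in C^1(\mathbb R),\qquad 0\le\phi'\le M. \tag{1.3}$$

Problems of this type go back to [11]; see also [3, 7]. Fernández-Cara and Marín-Gayte [5] call the solutions to the first order optimality system *Nash quasi-equilibria*, and they obtain the following results.

- If $\phi=0$ and $\mathcal O_1=\mathcal O_2$, there is a unique Nash equilibrium for every $a/\mu$.
- If $\phi=0$ and $\mathcal O_1\ne\mathcal O_2$, the same holds except for at most a sequence of values of $a/\mu$ tending to infinity.
- If $N\le8$ and $\phi\in C^2$ has a bounded second derivative, there is a unique Nash equilibrium for small $a/\mu$.

They also ask whether quasi-equilibria exist for all $a/\mu$ in the semilinear case when $\mathcal O_1=\mathcal O_2$.

For linear equations, different observation domains and bounded controls, Karl and Pörner [8] prove existence and uniqueness when the control cost exceeds an explicit threshold. For a single player, Pighin [10] shows that semilinear tracking problems may have several minimizers. In both settings the optimality system remains solvable.

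Our main result concerns nonlinearities such that

$$\phi'(s)\to c_\pm\quad\text{as }s\to\pm\infty, \tag{1.4}$$

with $c_+\ne c_-$. This covers every convex or concave function that satisfies (1.3) and is not affine. For **every** pair of observation domains with null boundaries that differ by a set of positive measure, we find fixed control regions and targets for which there is no quasi-equilibrium for **any** large $a/\mu$ (Theorem 3.1). Hence the smallness assumption in [5, Theorem 3.3] cannot be replaced by the exclusion of a discrete set. It cannot even be replaced by existence along some sequence $a/\mu\to\infty$, however weak the nonlinearity and however close the observation domains.

The idea is to place both control regions in a small ball that only the first player observes. The second player acts on thin concentric shells. These are arranged so that, after the first player has reacted, the ball looks from outside like a point source whose sign is opposite to that of the second control. The problem then reduces to a scalar equation for the strength of this source, with different slopes for positive and negative strengths. This last obstruction is the classical one of Ambrosetti and Prodi [2]; see also [9]. Note, however, that (1.1) is monotone and uniquely solvable, so here the obstruction is created by the game. To make the reduction uniform in $a/\mu$, we use exponential weights in the manner of Agmon [1].

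The paper is organized as follows.

In Section 2, we answer the question from [5] affirmatively for a class of nonlinearities that contains all those satisfying (1.4).

Section 3 contains the main result and its proof.

In Section 4, we show that the exceptional sequence of the linear problem can be infinite, for the same pairs of observation domains.

Section 5 collects some comments and open questions.

## 2. Introductory case: a common observation domain

We write $\|\cdot\|_W$ and $(\cdot,\cdot)_W$ for the norm and inner product of $L^2(W)$, omitting $W$ when $W=\Omega$. The constant $C$ may change from line to line. We set

$$\beta=a/\mu,\qquad X=H^2(\Omega)\cap H_0^1(\Omega),\qquad \mathcal V=\{V\in L^\infty(\Omega):0\le V\le M\}.$$

For $V\in\mathcal V$, the operator $L_V=-\Delta+V$ is an isomorphism from $X$ onto $L^2(\Omega)$, and its inverse is bounded uniformly in $V$. For this and other standard elliptic estimates, see [6].

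### 2.1. Nash equilibria and quasi-equilibria

A pair $(f_1,f_2)$ is a *Nash equilibrium* if each $f_i$ minimizes $J_i$ when the other control is fixed. It is a *Nash quasi-equilibrium* if $f_1=-\beta p|_{\omega_1}$ and $f_2=-\beta q|_{\omega_2}$, where $(u,p,q)\in X^3$ solves

$$\begin{cases}-\Delta u+\phi(u)=-\beta(p1_{\omega_1}+q1_{\omega_2}),\\ -\Delta p+\phi'(u)p=(u-u_{1d})1_{\mathcal O_1},\\ -\Delta q+\phi'(u)q=(u-u_{2d})1_{\mathcal O_2}.\end{cases} \tag{2.1}$$

Every Nash equilibrium is a quasi-equilibrium, and the two notions agree when $\phi=0$; see [5].

Let $e(s)=\phi(s)-s\phi'(s)$. Condition (1.4) implies that $e(s)=o(|s|)$ at infinity, that is,

$$\forall\varepsilon>0\ \ \exists C_\varepsilon>0:\qquad |e(s)|\le\varepsilon|s|+C_\varepsilon\quad\forall s\in\mathbb R. \tag{2.2}$$

### 2.2. Existence of Nash quasi-equilibria

**Theorem 2.1.** *Assume (1.3) and (2.2). If $\mathcal O_1$ and $\mathcal O_2$ coincide up to a null set, a Nash quasi-equilibrium exists for all control regions, all targets and all $a,\mu>0$.*

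*Proof.* Put $\mathcal O=\mathcal O_1$. Given $f=(f_1,f_2)$, solve (1.1) and then the last two equations of (2.1), and set $\Psi(f)=-\beta(p|_{\omega_1},q|_{\omega_2})$. This map is continuous and compact on $L^2(\omega_1)\times L^2(\omega_2)$. By the Leray-Schauder principle, it is enough to bound the solutions to $f=\lambda\Psi(f)$ with $0<\lambda\le1$.

For such a solution, let $V=\phi'(u)$, $\pi=L_V^{-1}(u1_{\mathcal O})$ and $z_i=L_V^{-1}(u_{id}1_{\mathcal O})$. Then $\pi=z_i-f_i/(\lambda\beta)$ in $\omega_i$. Multiplying $L_Vu=f_11_{\omega_1}+f_21_{\omega_2}-e(u)$ by $\pi$, we find

$$\|u\|_{\mathcal O}^2+\frac1{\lambda\beta}\|f\|^2=\sum_{i=1}^2(f_i,z_i)_{\omega_i}-(e(u),\pi).$$

We have $\|z_i\|\le C$ and $\|\pi\|\le C\|u\|\le C(1+\|f\|)$. By (2.2), the right-hand side is at most $C\varepsilon\|f\|^2+C_\varepsilon(1+\|f\|)$. Choosing $C\varepsilon<1/\beta$ gives the bound. $\square$

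## 3. The case of different observation domains

### 3.1. Nonexistence of Nash quasi-equilibria

Suppose that the $\mathcal O_i$ have null boundaries and differ by a set of positive measure. After exchanging the players if necessary,

$$|\partial\mathcal O_1|=|\partial\mathcal O_2|=0,\qquad U:=\mathcal O_1\setminus\overline{\mathcal O}_2\ne\emptyset. \tag{3.1}$$

**Theorem 3.1.** *Let $N\ge2$. Assume (1.3), (3.1) and (1.4) with $c_+\ne c_-$. Then there exist $\beta_0,T_0,\varepsilon_0>0$ and $\sigma\in\{-1,1\}$ with the following properties.*

1. *There are disjoint nonempty open sets $\omega_1,\omega_2\subset U$ such that no Nash quasi-equilibrium, and hence no Nash equilibrium, exists whenever $a/\mu\ge\beta_0$ and*
$$\|u_{1d}\|_{\mathcal O_1}+\|u_{2d}+\sigma T\|_{\mathcal O_2}<\varepsilon_0T\quad\text{for some constant }T>T_0. \tag{3.2}$$
2. *For every $\beta_1>\beta_0$, the same holds for $\beta_0\le a/\mu\le\beta_1$ with $\omega_2$ a finite union of concentric spherical shells and $\omega_1$ the complement of $\overline\omega_2$ in a ball.*

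The targets in (3.2) form an open set, which contains pairs of constant functions. Combining Theorems 2.1 and 3.1, we get:

**Corollary 3.2.** *Let $N$ and $\phi$ be as in Theorem 3.1 and let the $\mathcal O_i$ have null boundaries. The following are equivalent:*

*(a) $\mathcal O_1$ and $\mathcal O_2$ coincide up to a null set.*

*(b) For all control regions and targets, quasi-equilibria exist for every $a/\mu$.*

*(c) For all control regions and targets, quasi-equilibria exist for an unbounded set of values of $a/\mu$.*

The proof of Theorem 3.1 takes the rest of this section. In Sections 3.2–3.4 we assume (1.3), (1.4) and (3.1), but we allow $c_+=c_-$.

### 3.2. The control regions

Take a point of $U$ as the origin; it will be specified in Section 3.5. Fix $B=B(0,r_0)$ with $r_0<1$ and $\overline B\subset U$. Fix also a radial function $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\eta=1$ for $|x|\le r_0/2$. For $0<r<r_0/4$, put $D=B(0,r)$ and $\Omega_r=\Omega\setminus\overline D$.

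For $V\in\mathcal V$, let $\mathcal H(r,V)$ be the space of functions $h\in L^2(\Omega_r)$ that belong to $H^2(\Omega_{r'})$ for all $r'>r$, vanish on $\partial\Omega$ and satisfy $L_Vh=0$ in $\Omega_r$. Testing this equation with $(1-\eta)^2h$ gives

$$\|h\|_{\Omega_r}\le C\|h\|_{B\setminus D}, \tag{3.3}$$

with $C$ independent of $r$ and $V$. Thus $\mathcal H(r,V)$ is a Hilbert space for $(\cdot,\cdot)_{\mathcal O_1\setminus D}$. Moreover,

$$(h,L_Vw)_{\Omega_r}=0\quad\text{if }h\in\mathcal H(r,V),\ w\in X,\ w=0\text{ in }D. \tag{3.4}$$

This is clear if $w$ vanishes near $\overline D$. The general case follows by approximating $\eta w$ by its dilations.

A *profile* is a radial function $k\in C_c^\infty(B)$ with $k\ge0$ in $D$ and $k=0$ on $\partial D$. Given $v\in L^2(\mathcal O_2)$, let $q=L_V^{-1}(v1_{\mathcal O_2})$. We denote by $S(r,k,V)v$ the unique $u\in\mathcal H(r,V)$ such that

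$$(u,h)_{\mathcal O_1\setminus D}=-(L_V(kq),h)_{\Omega_r}\qquad\forall h\in\mathcal H(r,V). \tag{3.5}$$

Inside $D$, radial functions and sets will be described in terms of the depth $s=r-|x|$. We put

$$\rho=\beta^{-1/4},\qquad \xi=1_{\omega_2}-k1_{\omega_1}.$$

**Definition 3.3.** Let $\omega_1,\omega_2$ be disjoint nonempty radial open subsets of $D$ that cover $D$ up to a null set. They are *adapted to $(k,\beta)$* if $3\sqrt\rho\le r/2$ and

$$\Big|\int_0^s\xi(s')\,ds'\Big|\le\rho^6\qquad\text{for }0\le s\le3\sqrt\rho. \tag{3.6}$$

**Lemma 3.4.** *Let $k$ be a profile that is positive for $0<s\le r/2$. There exists $\beta_*$ such that:*

1. *Some pair $(\omega_1,\omega_2)$ is adapted to $(k,\beta)$ for all $\beta\ge\beta_*$.*
2. *For each $\beta_1>\beta_*$, some pair of the form described in Theorem 3.1(2) is adapted to $(k,\beta)$ for all $\beta\in[\beta_*,\beta_1]$.*
3. *For some increasing sequence $\beta_n\to\infty$, a single pair is adapted to $(k,\beta_n)$ for even $n$ and to $(0,\beta_n)$ for odd $n$.*

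*Proof.* In each case we define $\omega_2$ and take $\omega_1=D\setminus\overline\omega_2$.

**1.** Let $s_j=r/(2\log j)$ for $j\ge3$. By the intermediate value theorem, there exists $t_j\in(s_{j+1},s_j)$ with $t_j-s_{j+1}=\int_{t_j}^{s_j}k$. Set $\omega_2=\bigcup_j\{s_{j+1}<s<t_j\}$. Then $\xi$ has zero integral over each interval $(s_{j+1},s_j)$. Since $s_j-s_{j+1}\le C/j\le Cs_{j+1}^{14}$, the integral in (3.6) is bounded by $Cs^{14}\le C\rho^7$. This is less than $\rho^6$ for large $\beta$.

**2.** Delete from this $\omega_2$ the shells contained in $\{s<\beta_1^{-7/4}\}$. For $\beta\le\beta_1$, the integral changes by at most $C\rho^7$.

**3.** Choose the $\rho_n=\beta_n^{-1/4}$ small and such that $3\sqrt{\rho_{n+1}}\le\rho_n^7$. Delete from the set in part 1 the layers $\{3\sqrt{\rho_{n+1}}\le s\le3\sqrt{\rho_n}\}$ with $n$ odd. In $\{\rho_n^7<s<3\sqrt{\rho_n}\}$, the new set agrees with the old one if $n$ is even and is empty if $n$ is odd. In both cases the relevant integral is $O(\rho_n^7)$. $\square$

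### 3.3. The limit $a/\mu\to\infty$

In this subsection $r$ and $k$ are fixed, and constants may depend on them. For $d\in L^2(\mathcal O_1)$ and $v\in L^2(\mathcal O_2)$, we consider solutions in $X^3$ to

$$\begin{cases}-\Delta u+\phi(u)=-\beta(p1_{\omega_1}+q1_{\omega_2}),\\ L_Vp=(u-d)1_{\mathcal O_1},\qquad L_Vq=v1_{\mathcal O_2},\qquad V=\phi'(u).\end{cases} \tag{3.7}$$

The state may be very large inside $D$, so we use a weight. Let $\chi_\rho$ be a smooth function supported in $[0,2\sqrt\rho]$, with $0\le\chi_\rho\le1$, $|\chi_\rho'|\le C/\rho$ and $\chi_\rho=1$ on $[\rho,2\sqrt\rho-\rho]$. For $0<\gamma\le1$, set

$$\zeta=\exp\Big(-\frac\gamma\rho\int_0^s\chi_\rho\Big)\ \text{ in }D,\qquad\zeta=1\ \text{ in }\Omega\setminus D.$$

Then $|\nabla\zeta|\le\gamma\zeta/\rho$ and $|\Delta\zeta|\le C\gamma\zeta/\rho^2$. For $s\ge2\sqrt\rho$, the weight is constant and at most $\exp(-\gamma/\sqrt\rho)$.

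**Lemma 3.5.** *For every sufficiently small $\gamma>0$, there exists $C$ such that the following holds for all large $\beta$. If the control regions are adapted to $(k,\beta)$, every solution to (3.7) satisfies*

$$\|\zeta u\|+\|\zeta(p+kq)\|_{H^2}\le CY,\qquad Y:=1+\|v\|_{\mathcal O_2}+\|d\|_{\mathcal O_1}.$$

*Proof.* Put $w=p+kq$ and $g=L_V(kq)-d1_{\mathcal O_1}$. Then $\|g\|\le CY$ and

$$L_Vu=-e(u)-\beta w1_{\omega_1}-\beta\xi q,\qquad L_Vw=u1_{\mathcal O_1}+g. \tag{3.8}$$

Let $\tilde u=\zeta u$, $\tilde w=\zeta w$ and $E^2=\|\tilde u\|_{\mathcal O_1}^2+\beta\|\tilde w\|_{\omega_1}^2$. We have

$$L_V\tilde w=\tilde u1_{\mathcal O_1}+\zeta g+g_1,\qquad L_V(\zeta\tilde w)=\zeta(L_V\tilde w+g_2), \tag{3.9}$$

where $g_1=-2\nabla\zeta\cdot\nabla w-w\Delta\zeta$ and $\zeta g_2=-2\nabla\zeta\cdot\nabla\tilde w-\tilde w\Delta\zeta$. Multiplying the first equation in (3.8) by $\zeta\tilde w$ yields

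$$E^2=-(\tilde u,\zeta g+g_1+g_2)-(\zeta e(u),\tilde w)-\beta(\xi q\zeta,\tilde w). \tag{3.10}$$

In the estimates that follow, the constants do not depend on $\gamma$.

**(a)** The functions $g_1$ and $g_2$ are supported in $\{0\le s\le2\sqrt\rho\}$. Since $\zeta$ is radial,

$$|g_1|+|g_2|\le C\gamma\big(\rho^{-1}|\partial_s\tilde w|+\rho^{-2}|\tilde w|\big).$$

Let $I$ be an interval of length $\rho$ and let $I'\subset I$ have measure at least $\rho/2$. Then every $F\in H^2(I)$ satisfies

$$\rho^{-1}\|F'\|_I+\rho^{-2}\|F\|_I\le C\big(\|F''\|_I+\rho^{-2}\|F\|_{I'}\big). \tag{3.11}$$

To see this, rescale to $\rho=1$. Then $F$ differs from an affine function $\ell$ by at most $C\|F''\|_I$ in the $C^1$ norm, and $|\ell|\ge\frac18\max_I|\ell|$ outside a set of measure at most $1/4$.

If $I\subset(0,3\sqrt\rho)$, then (3.6) and the bound $k\le Cs$ give, for large $\beta$,

$$|I\cap\omega_2|=\int_I\xi+\int_{I\cap\omega_1}k\le2\rho^6+C\rho^{3/2}\le\rho/2.$$

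So we may apply (3.11) along each ray, on consecutive intervals covering $(0,2\sqrt\rho)$, with $I'=I\cap\omega_1$. We square, add and integrate in the angular variables. Since $\rho^{-2}=\sqrt\beta$, we obtain

$$\|g_1\|+\|g_2\|\le C\gamma(\|\tilde w\|_{H^2}+E).$$

For small $\gamma$, the first equation in (3.9) now implies

$$\|\tilde w\|_{H^2}\le C(E+Y),\qquad\|g_1\|+\|g_2\|\le C\gamma(E+Y). \tag{3.12}$$

**(b)** Test the state equation with $(1-\eta)^2u$ and use $\phi(u)u\ge\phi(0)u$. This gives $\|u\|_{\Omega\setminus B}\le C(\|u\|_{B\setminus D}+1)$. As $B\subset\mathcal O_1$, we deduce with the help of (2.2) that

$$\|\tilde u\|\le C(E+1),\qquad\|\zeta e(u)\|\le C\varepsilon E+C_\varepsilon. \tag{3.13}$$

**(c)** Let $F=q\zeta\tilde w\,(r-s)^{N-1}$. Integrating by parts and using (3.6), we find on almost every ray

$$\Big|\int_0^{3\sqrt\rho}\xi F\,ds\Big|\le C\rho^6\int_0^{r/2}(|F|+|\partial_sF|)\,ds.$$

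For $s>3\sqrt\rho$ we use the smallness of $\zeta$. Altogether, for $\beta$ large depending on $\gamma$,

$$\beta|(\xi q\zeta,\tilde w)|\le C\rho^{-4}\big(\rho^5+\exp(-\gamma/\sqrt\rho)\big)\|q\|_{H^1}\|\tilde w\|_{H^1}\le CY(E+Y).$$

Inserting these bounds in (3.10), we get $E^2\le C(\gamma+\varepsilon)E^2+C_\varepsilon Y(E+Y)$. Hence $E\le CY$ for small $\gamma$ and $\varepsilon$. The lemma follows from (3.12) and (3.13). $\square$

**Proposition 3.6.** *Let $\beta_n\to\infty$ and $R_n\to\infty$. Let $(u_n,p_n,q_n)$ solve (3.7) with parameter $\beta_n$, data $d_n,v_n$ and control regions adapted to $(k,\beta_n)$, which may depend on $n$. Assume that $d_n/R_n\to0$ strongly and $v_n/R_n\to v$ weakly in $L^2$. Then, for a subsequence, $\phi'(u_n)$ converges weakly-$*$ to some $V\in\mathcal V$ and*

$$u_n/R_n\to u:=S(r,k,V)v\quad\text{strongly in }L^2(\Omega_{r'})\text{ for all }r'>r.$$

*Furthermore,*

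$$V=c_+\ \text{ a.e. in }\{x\in\Omega_r:u>0\},\qquad V=c_-\ \text{ a.e. in }\{x\in\Omega_r:u<0\}. \tag{3.14}$$

*Proof.* By Lemma 3.5, $u_n/R_n$ is bounded in $L^2(\Omega_r)$. By the state equation, it is then bounded in each $H^2(\Omega_{r'})$. Pass to a subsequence such that $\phi'(u_n)\to V$ weakly-$*$ and $u_n/R_n\to u$ weakly in $L^2(\Omega_r)$, strongly in each $L^2(\Omega_{r'})$ and almost everywhere in $\Omega_r$. By (2.2), $e(u_n)/R_n\to0$ in $L^2(\Omega_r)$. Therefore $u\in\mathcal H(r,V)$. Property (3.14) follows from (1.4).

Next, $q_n/R_n\to q=L_V^{-1}(v1_{\mathcal O_2})$ weakly in $X$. Let $\zeta_n$ be the weight corresponding to $\beta_n$ and a fixed small $\gamma$. We can assume that $\zeta_n(p_n+kq_n)/R_n$ converges weakly in $X$ to some $w$.

Lemma 3.5 with $\gamma/2$ in place of $\gamma$ shows that $\zeta_n^{1/2}(p_n+kq_n)/R_n$ is bounded as well. Since $\zeta_n^{1/2}\to0$ locally uniformly in $D$, we have $w=0$ in $D$. By (3.8),

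$$L_Vw=u1_{\mathcal O_1}+L_V(kq)\quad\text{in }\Omega_r.$$

Thus (3.4) gives (3.5). $\square$

### 3.4. The limit $r\to0$

Let $\Phi$ be the usual fundamental solution of $-\Delta$, which is positive in $B$, and write $\Phi(r)$ for its value on $\partial D$. Let $G_V>0$ be the Dirichlet Green function of $L_V$ with pole at the origin. We have

$$0\le G_0-G_V=(-\Delta)^{-1}(VG_V)\le M(-\Delta)^{-1}G_0.$$

Consequently, $G_V/\Phi\to1$ at the origin, uniformly in $V\in\mathcal V$. If $N\le3$, the same identity shows that $G_{V_n}\to G_V$ in $L^2(\Omega)$ whenever $V_n\to V$ weakly-$*$ in $\mathcal V$.

Define

$$\begin{aligned}&\Lambda_r=1,&&\nu(V)=\|G_V\|_{\mathcal O_1}^2&&\text{if }N=2,3,\\ &\Lambda_r=\|\Phi\|_{B\setminus D}^2,&&\nu(V)=1&&\text{if }N\ge4.\end{aligned}$$

Thus $\Lambda_r$ is of order $\log(1/r)$ if $N=4$ and of order $r^{4-N}$ if $N\ge5$. In every dimension, $\Lambda_r=o(\Phi(r))$.

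Given $A>0$, we use the profiles

$$k_r=A\Lambda_r\,\eta_r\Big(\frac{\Phi}{\Phi(r)}-1\Big), \tag{3.15}$$

where $\eta_r\ge0$ is smooth and radial, vanishes near the origin and equals $\eta$ for $|x|\ge r/2$. They satisfy the assumption of Lemma 3.4.

**Proposition 3.7.** *Let $r_n\to0$, $V_n\to V$ weakly-$*$ in $\mathcal V$ and $v_n\to v$ weakly in $L^2(\mathcal O_2)$. Then $u_n=S(r_n,k_{r_n},V_n)v_n$ converges to $tG_V$ in $L^2(\Omega_\delta)$ for every small $\delta>0$, where*

$$t=\frac A{\nu(V)}\,(G_V,v)_{\mathcal O_2}.$$

*Proof.* It suffices to argue along subsequences. We abbreviate $r=r_n$, $\Lambda=\Lambda_{r_n}$, $L=L_{V_n}$ and $G_n=G_{V_n}$, and we extend $u_n$ by zero to $D$.

The functions $q_n=L^{-1}(v_n1_{\mathcal O_2})$ are bounded in $X$ and satisfy $Lq_n=0$ in $U$. Hence they are bounded in $C^1(\overline B)$, and $q_n(0)\to(G_V,v)_{\mathcal O_2}$. In $\Omega_r$ we have

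$$L(\eta\Phi q_n)=-2\nabla(\eta\Phi)\cdot\nabla q_n-q_n\Delta(\eta\Phi).$$

The $L^2$ norm of this function is $O(\Phi(r)^{1/2})$, because $\|\nabla\Phi\|_{B\setminus D}^2\le\Phi(r)$. So (3.5) becomes

$$(u_n,h)_{\mathcal O_1\setminus D}=A\Lambda\Big[(L(\eta q_n),h)_{\Omega_r}+O\big(\Phi(r)^{-1/2}\big)\|h\|_{B\setminus D}\Big] \tag{3.16}$$

for all $h\in\mathcal H(r,V_n)$. Here $L(\eta q_n)$ is bounded and supported in $\{r_0/2\le|x|\le r_0\}$.

Take $h=G_n$. Since $(L(\eta q_n),G_n)=q_n(0)$ and $\|G_n\|_{B\setminus D}\le C\Lambda^{1/2}$, we get

$$\Lambda^{-1}(u_n,G_n)_{\mathcal O_1\setminus D}\to A\,(G_V,v)_{\mathcal O_2}. \tag{3.17}$$

It remains to show that $u_n\to t'G_V$ for some $t'$, and that the left-hand side of (3.17) tends to $t'\nu(V)$.

**The case $N=2,3$.** Taking $h=u_n$ in (3.16) and using (3.3), we see that $u_n$ is bounded in $L^2(\Omega)$. A subsequence converges weakly in $L^2(\Omega)$, and strongly away from the origin, to a function $u$ that vanishes on $\partial\Omega$. The distribution $L_Vu$ belongs to $H^{-2}(\Omega)$ and is supported at the origin. Since $N\ge2$, it contains no derivative of the Dirac mass. Therefore $u=t'G_V$, and $(u_n,G_n)_{\mathcal O_1}\to t'\nu(V)$.

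**The case $N\ge4$.** There is $b\in[r,\sqrt r]$ such that the annulus $W=\{b<|x|<2b\}$ satisfies

$$b^{N-4}\|u_n\|_W^2\le C\Lambda^{-1}\|u_n\|_{B\setminus D}^2.$$

If $N\ge5$, we take $b=r$. If $N=4$, we apply the pigeonhole principle to the radii $b=2^jr\le\sqrt r$.

Let $\vartheta$ be a radial cutoff at scale $b$, equal to $0$ for $|x|\le5b/4$ and to $1$ for $|x|\ge7b/4$. The function $\psi_n=L(\vartheta u_n)$ is supported in $W$. Caccioppoli's inequality and the maximum principle give

$$\|\psi_n\|_{L^1}\le Cb^{N/2-2}\|u_n\|_W\le C\Lambda^{-1/2}\|u_n\|_{B\setminus D},\qquad|\vartheta u_n|\le\Phi*|\psi_n|. \tag{3.18}$$

In particular, $|(L(\eta q_n),u_n)|\le C\Lambda^{-1/2}\|u_n\|_{B\setminus D}$. Taking $h=u_n$ in (3.16), we deduce that

$$\|u_n\|_{\mathcal O_1\setminus D}\le C\Lambda^{1/2},\qquad\|\psi_n\|_{L^1}\le C. \tag{3.19}$$

We can assume that $\int\psi_n\to t'$. By (3.18), $\vartheta u_n$ is bounded in $L^m(\Omega)$ for some $m>1$ and is uniformly bounded away from the origin. By elliptic estimates, a subsequence converges in $L^1(\Omega)$ and in each $L^2(\Omega_\delta)$. The limit vanishes on $\partial\Omega$ and solves $L_Vu=t'\delta_0$, so it is $t'G_V$. Also, $\|(1-\vartheta)u_n\|_{L^1}\le Cb^{N/2}\Lambda^{1/2}\to0$. Thus $u_n\to t'G_V$ in $L^1(\Omega)$.

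Now let $Z=0$ in $D$ and

$$Z(x)=-\int_{r<|y|<|x|}\Phi(y)\big(\Phi(y)-\Phi(x)\big)\,dy\qquad\text{in }B\setminus D.$$

Then $\eta Z\in X$, $-\Delta Z=\Phi$ in $B\setminus\overline D$ and $-\Lambda\le Z\le0$. Moreover, $Z/\Lambda\to-1$ in $C^1$ away from the origin. From (3.4) with $w=\eta Z$, we obtain

$$\Lambda^{-1}\int_\Omega u_n\eta\Phi=-\Lambda^{-1}\int_\Omega u_n\big(ZL\eta-2\nabla\eta\cdot\nabla Z\big)\ \to\ t'\int_\Omega G_VL_V\eta=t'.$$

Finally, $\|G_n-\eta\Phi\|_{\Omega_r}=o(\Lambda^{1/2})$. In view of (3.19), the left-hand side of (3.17) tends to $t'$. $\square$

### 3.5. The choice of the origin

For a constant potential $c\in[0,M]$, set

$$\kappa(c)=\|G_c\|_{\mathcal O_2}^2/\nu(c)>0.$$

**Lemma 3.8.** *Assume (3.1). If $c_+\ne c_-$, the origin can be chosen in $U$ so that $\kappa(c_+)\ne\kappa(c_-)$.*

*Proof.* The Green function is strictly decreasing in $c$, so any point will do if $N\ge4$. Let $N\le3$ and, without loss of generality, $c_-<c_+$. Denote by $G^\pm(x,z)$ the Green functions of $-\Delta+c_\pm$. For measurable $W\subset\Omega$, put

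$$K_W^\pm(x)=\int_WG^\pm(x,z)^2\,dz,\qquad I_W(x)=\int_W|\nabla\Phi(x-z)|^2\,dz.$$

The $K_W^\pm$ are continuous in $\Omega$, and $K_W^->K_W^+$ if $|W|>0$. We must show that

$$F=K_{\mathcal O_2}^+K_{\mathcal O_1}^--K_{\mathcal O_2}^-K_{\mathcal O_1}^+$$

does not vanish identically in $U$. We will see that $\Delta F$ is unbounded there. Let $\mathcal C=\Omega\setminus\mathcal O_1$ and $I=I_{\mathcal O_2}+I_{\mathcal C}$.

Moving a small cube continuously within $\Omega$ from $U$ to $\mathcal O_2$, we find a closed cube $Q_0\subset\Omega$ with exactly half of its volume in $U$. Any such cube contains one of half the side with the same property. Indeed, among its dyadic subcubes one has at least and one has at most half of its volume in $U$, and we can slide the first to the second.

We thus obtain nested cubes $Q_j$ shrinking to a point $y\in\overline U\cap\Omega$. Since $2N-2\ge N$, the integrals $\int_{Q_j\setminus U}|y-z|^{2-2N}dz$ do not tend to zero. Hence $|y-z|^{2-2N}$ is not integrable over $\Omega\setminus U$. By (3.1), this set equals $\mathcal O_2\cup\mathcal C$ up to a null set. Fatou's lemma gives

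$$I(x)\to+\infty\quad\text{as }x\to y,\ x\in U.$$

Each $G^\pm(x,z)$ is the sum of the free-space fundamental solution of $-\Delta+c_\pm$ and a smooth function whose $x$-derivatives are bounded for $x$ near $y$ and $z\in\Omega$. Therefore $K_\Omega^\pm$ is smooth near $y$, and $|\nabla_xG^\pm(x,z)-\nabla\Phi(x-z)|\le C$ there.

Let $W$ be $\mathcal O_2$ or $\mathcal C$. Each $x\in U$ is at a positive distance from $W$, so we can differentiate under the integral sign. As $x\to y$ in $U$,

$$\Delta K_W^\pm=2\int_W\big(|\nabla_xG^\pm|^2+c_\pm(G^\pm)^2\big)dz=2I_W+O(1).$$

Also, for every small $\delta>0$,

$$|\nabla K_W^\pm|\le2\|G^\pm(x,\cdot)\|_{B(x,\delta)}(I+C)^{1/2}+C_\delta,$$

whence $|\nabla K_W^\pm|^2=o(I)$. Writing $K_{\mathcal O_1}^\pm=K_\Omega^\pm-K_{\mathcal C}^\pm$, we conclude that

$$\Delta F=2I_{\mathcal O_2}\big(K_{\mathcal O_1}^--K_{\mathcal O_1}^+\big)+2I_{\mathcal C}\big(K_{\mathcal O_2}^--K_{\mathcal O_2}^+\big)+o(I)\to+\infty.\qquad\square$$

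### 3.6. Proof of Theorem 3.1

Choose the origin as in Lemma 3.8. Set $\kappa_\pm=\kappa(c_\pm)$ and

$$A=\frac2{\kappa_++\kappa_-},\qquad\sigma=\operatorname{sign}(\kappa_+-\kappa_-).$$

**Step 1.** We claim that, for some $r>0$, there are no $V\in\mathcal V$, $\tau\ge0$ and $u\in\mathcal H(r,V)$ satisfying (3.14) and

$$u=S(r,k_r,V)\big(u|_{\mathcal O_2}+\sigma\tau\big),\qquad\|u\|_{\mathcal O_2}+\tau=1. \tag{3.20}$$

Otherwise, take solutions $(V_n,\tau_n,u_n)$ with $r_n\to0$. Recall that $\mathcal O_2$ does not meet $B$. By Proposition 3.7, a subsequence satisfies $V_n\to V$ weakly-$*$, $\tau_n\to\tau$, and $u_n\to tG_V$ in $L^2(\mathcal O_2)$ and almost everywhere in $\Omega$. Moreover,

$$t=\frac A{\nu(V)}\Big(t\|G_V\|_{\mathcal O_2}^2+\sigma\tau\int_{\mathcal O_2}G_V\Big),\qquad|t|\,\|G_V\|_{\mathcal O_2}+\tau=1. \tag{3.21}$$

If $t=0$, the first equality gives $\tau=0$, which contradicts the second one.

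Hence $t\ne0$. Since $G_V>0$, condition (3.14) for $(u_n,V_n)$ implies that $V=c_+$ if $t>0$ and $V=c_-$ if $t<0$. In both cases, the choice of $A$ turns the first equality in (3.21) into

$$-|t|\,\frac{|\kappa_+-\kappa_-|}{\kappa_++\kappa_-}=\frac{A\tau}{\nu(V)}\int_{\mathcal O_2}G_V.$$

The left-hand side is negative and the right-hand side is nonnegative. This proves the claim, and we fix such an $r$.

**Step 2.** We claim that there is an integer $n$ such that (2.1) has no solution whenever the control regions are adapted to $(k_r,\beta)$ and

$$\beta\ge n,\qquad T>n,\qquad\|u_{1d}\|_{\mathcal O_1}+\|u_{2d}+\sigma T\|_{\mathcal O_2}<T/n.$$

Otherwise, for each $n$ there is a solution $(u_n,p_n,q_n)$ with data $\beta_n,T_n,u_{1d}^n,u_{2d}^n$ of this kind. It solves (3.7) with $d_n=u_{1d}^n$ and $v_n=u_n|_{\mathcal O_2}-u_{2d}^n$. Put $R_n=T_n+\|u_n\|_{\mathcal O_2}$. Then $R_n\to\infty$ and $d_n/R_n\to0$. For a subsequence, $T_n/R_n\to\tau\ge0$ and $v_n/R_n\to v$ weakly.

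By Proposition 3.6, a further subsequence of $u_n/R_n$ converges strongly in $L^2(\mathcal O_2)$ to $u=S(r,k_r,V)v$, and (3.14) holds. Consequently, $v=u|_{\mathcal O_2}+\sigma\tau$ and $\|u\|_{\mathcal O_2}+\tau=1$. This contradicts Step 1.

**Step 3.** Take $T_0=n$, $\varepsilon_0=1/n$ and $\beta_0=\max(n,\beta_*)$. The control regions given by parts 1 and 2 of Lemma 3.4 prove the two assertions of the theorem. $\square$

## 4. The case of a linear elliptic PDE

For $\phi=0$, the Fredholm alternative excludes a half-line of bad parameters. We now show that the infinite sequence it allows does occur.

**Theorem 4.1.** *Let $N\ge2$ and $\phi=0$, and assume (3.1). There exist disjoint nonempty open sets $\omega_1,\omega_2\subset U$, a sequence $\hat\beta_n\to\infty$ and a dense $G_\delta$ set of targets in $L^2(\mathcal O_1)\times L^2(\mathcal O_2)$ such that no Nash equilibrium exists when $a/\mu=\hat\beta_n$, for any $n$.*

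*Proof.* Now (3.7) is uniquely solvable. Indeed, $v$ determines $q$, and then $p|_{\omega_1}$ solves an equation whose operator

$$Id+\beta1_{\omega_1}(-\Delta)^{-1}1_{\mathcal O_1}(-\Delta)^{-1}1_{\omega_1}$$

is coercive. Write $u|_{\mathcal O_2}=\mathcal T_\beta v+\mathcal R_\beta d$. Both operators are bounded, and $\mathcal T_\beta$ is compact and norm-continuous in $\beta$. A Nash equilibrium exists if and only if the equation

$$(Id-\mathcal T_\beta)v=\mathcal R_\beta u_{1d}-u_{2d} \tag{4.1}$$

has a solution $v\in L^2(\mathcal O_2)$.

Take any origin in $U$ and $A=2/\kappa(0)$. Let $P$ be the orthogonal projector in $L^2(\mathcal O_2)$ onto the line spanned by $G_0$. Consider the compact operators $S_rv=(S(r,k_r,0)v)|_{\mathcal O_2}$. Proposition 3.7 applies to every weakly convergent sequence $v_n$, so $S_r\to2P$ in operator norm as $r\to0$. Fix $r$ with $\|S_r-2P\|<1$.

Let the control regions and the $\beta_n$ be given by Lemma 3.4(3) with $k=k_r$. By linearity, we can apply Proposition 3.6 to solutions multiplied by $R_n=n$. In the same way, we find that

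$$\mathcal T_{\beta_{2n}}\to S_r\quad\text{and}\quad\mathcal T_{\beta_{2n+1}}\to0\quad\text{in operator norm}.$$

The operator $Id-2P$ is a reflection in a hyperplane. Hence, for large $n$, $Id-\mathcal T_{\beta_n}$ is invertible, and its Leray-Schauder degree on the unit ball is $-1$ for even $n$ and $1$ for odd $n$. By the homotopy invariance of the degree [4], there exists $\hat\beta_n\in(\beta_n,\beta_{n+1})$ such that $Id-\mathcal T_{\hat\beta_n}$ is not injective.

The range of this operator is then closed and proper. So the targets for which (4.1) is solvable at $\hat\beta_n$ form a proper closed subspace. Baire's theorem completes the proof. $\square$

## 5. Conclusions, further comments and open questions

For $N\ge2$, observation domains with null boundaries and nonlinearities with two different asymptotic slopes, we have found a dichotomy. With a common observation domain, quasi-equilibria always exist. Otherwise, suitable control regions and targets rule them out for all large $a/\mu$.

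For example, let $\phi(s)=\varepsilon\log(1+\exp s)$ with any $\varepsilon>0$, let $2\le N\le8$, and take the data of Theorem 3.1(1). The game has a unique Nash equilibrium for small $a/\mu$, by [5, Theorem 3.3], and no quasi-equilibrium for large $a/\mu$. For $\varepsilon=0$, the same data give a unique equilibrium outside a discrete set of ratios.

The absence of control constraints is essential. If the controls are confined to nonempty bounded closed convex sets, Schauder's theorem, applied to the projection of $\Psi$ onto these sets, solves the first order conditions for every $a/\mu$.

The following questions are not settled here:

- Does Theorem 2.1 hold under (1.3) alone? Our proof uses (2.2), so the question in [5] remains open in that generality.
- The control regions in Theorem 3.1(1) and Theorem 4.1 have infinitely many components. With finitely many, we have only obtained nonexistence on arbitrarily long bounded intervals. Can a whole half-line be reached with two smooth connected regions?
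- We have not treated $N=1$, where the ball $D$ disconnects the domain and Sections 3.4 and 3.5 would need to be changed.
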